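\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lp}{\mathcal{L}_{p}}
\newcommand{\BK}{\mathcal{B}(\K)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{Approximation of densities by location-scale finite mixtures:\\
a short proof via random translations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Chamroukhi, Nguyen and McLachlan showed that finite location-scale
mixtures of a probability density function $g$ approximate another such
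function $f$ (a) uniformly on compact sets, when $f$ and $g$ are continuous,
and (b) in $\Lp$, $1\le p<\infty$, when $f\in\Lp$ and $g$ is essentially
bounded. We deduce both statements from one elementary lemma on random
translations, applied once to $f$ and once to a dilate of $g$. The
discretization of a convolution, which is the main work in earlier proofs,
then needs no argument of its own. In (b), the proof only requires $g\in\Lp$.
\end{abstract}

\section{Introduction}

Fix $n\in\N$ and let $|\cdot|$ be the Euclidean norm on $\R^{n}$. A
probability density function (PDF) is a measurable function
$\R^{n}\to[0,\infty)$ with Lebesgue integral one. The dilates of a PDF $g$ are
$g_{k}(x)=k^{n}g(kx)$, for $k>0$, and its $m$-component location-scale
mixtures form the class
\[
\M_{m}^{g}=\left\{\sum_{i=1}^{m}c_{i}\,g_{k_{i}}(\cdot-\mu_{i}):
\mu_{i}\in\R^{n},\ k_{i}>0,\ c_{i}\ge0,\ \sum_{i=1}^{m}c_{i}=1\right\}.
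\]
Put $\M^{g}=\bigcup_{m}\M_{m}^{g}$. We write $\mathcal{C}$ for the continuous
functions on $\R^{n}$, $\Lp$ for the Lebesgue spaces on $\R^{n}$, and
$\norm{u}_{\BK}=\sup_{x\in\K}|u(x)|$. Convolution is denoted by $\star$ and
expectation by $\E$.

Building on \citet{Xu1993} and \citet{Cheney2000}, among others,
\citet{Nguyen2020} studied approximation by $\M^{g}$ when $g$ is continuous
and vanishes at infinity. The condition at infinity was removed in the
following result.

\begin{thm}[Theorem 2 of \citealp{Nguyen2023}]\label{thm:old}
Let $f$ and $g$ be PDFs. Then $f$ is the limit of a sequence
$h_{m}^{g}\in\M_{m}^{g}$
\begin{itemize}
\item[(a)] uniformly on a given compact set, if $f,g\in\mathcal{C}$;
\item[(b)] in $\Lp$, if $p\in[1,\infty)$, $f\in\Lp$ and
$g\in\mathcal{L}_{\infty}$.
\end{itemize}
\end{thm}

The proofs known to us have two stages. The smoothing stage,
$g_{k}\star f\to f$, is taken from the theory of approximate identities. The
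discretization stage, in which the convolution is replaced by a finite
mixture, is then carried out separately for each norm. For (a),
\citet[Lemmas 1 and 2]{Nguyen2023} use a cutoff, a disjoint covering, a
modulus of continuity, and an additional flat component that carries the mass
lost in the cutoff. For (b), their Lemmas 3 and 4 use the Hahn--Banach theorem
and the Riesz representation theorems. The simplest alternative that we know
is Step~1 in the proof of Lemma~1 of \citet{Nguyen2025}. It is stated for
$1<p<\infty$ and $f,g\in\Lp$, and it replaces duality by a partition into
small cubes and a tail cell, with one estimate for the cubes and another for
the tail. Smoothing remains a separate matter there, and (a) is not treated.

The purpose of this note is to show that both stages, in both norms, are
instances of a single lemma. The convolution is an average of translates of
$f$, and it is also an average of translates of $g_{k}$. Smoothing shrinks the
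random translation in the first average, and discretization rounds the random
translation in the second. So it is enough to know that such an average
converges whenever the random translation does, and this follows from bounded
convergence. No duality, cell-by-cell estimate or additional component is
needed, and no theorem on approximate identities is quoted.

The ingredients are classical. Our mixtures are Riemann-type sums of the same
kind as in the papers above. The proof of Lemma~\ref{lem:main} is the textbook
proof for approximate identities \citep[Theorem 8.14]{Folland1999}, written
for an arbitrary convergent sequence of translations, and \citet{Nguyen2025}
also rely on the continuity of translation and on moving a norm inside an
integral. Relatives of the lemma are known for total variation
\citep{Parthasarathy1985} and for translation-invariant Banach spaces, where
both smoothing and discretization have been studied
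\citep{Feichtinger2020,Feichtinger2022}. What we contribute is the reduction
of all of Theorem~\ref{thm:old} to this one lemma. This includes (a), where
the seminorm is not translation invariant and $f$ and $g$ may be unbounded.

Section~\ref{sec:main} states the result, Section~\ref{sec:prelim} proves the
lemma, and Section~\ref{sec:proof} applies it. Appendix~\ref{sec:tech} recalls
the continuity of translation.

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
Let $f$ and $g$ be PDFs.
\begin{itemize}
\item[(a)] Suppose that $f,g\in\mathcal{C}$ and that $\K\subset\R^{n}$ is
compact. Then there are $h_{m}^{g}\in\M_{m}^{g}$, $m\in\N$, with
\[
\lim_{m\to\infty}\norm{f-h_{m}^{g}}_{\BK}=0.
\]
\item[(b)] Suppose that $p\in[1,\infty)$ and $f,g\in\Lp$. Then there are
$h_{m}^{g}\in\M_{m}^{g}$, $m\in\N$, with
\[
\lim_{m\to\infty}\norm{f-h_{m}^{g}}_{\Lp}=0.
\]
\end{itemize}
\end{thm}

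This contains Theorem~\ref{thm:old}, because an essentially bounded PDF
satisfies $\int g^{p}\dd x\le\norm{g}_{\mathcal{L}_{\infty}}^{p-1}$. The
hypothesis $g\in\Lp$, which is also that of \citet{Nguyen2025}, cannot be
weakened: without it, no member of $\M^{g}$ lies in $\Lp$.

\section{Technical preliminaries}\label{sec:prelim}

We take all functions to be Borel. This loses nothing, since changing $g$ on a
null set changes each mixture only on a null set. Limits and bounds for random
vectors are meant almost surely. If $u\in\Lp$ and $Y$ is a random vector in
$\R^{n}$, then $\int\E|u(x-Y)|^{p}\dd x=\norm{u}_{\Lp}^{p}$ by Tonelli's
theorem, so $\E u(x-Y)$ is defined and finite for almost every $x$.

\begin{lem}\label{lem:main}
Let $Y_{j}\to Y$ be random vectors in $\R^{n}$. Then
$\E u(\cdot-Y_{j})\to\E u(\cdot-Y)$
\begin{itemize}
\item[(a)] uniformly on each compact set $\K$, if $u\in\mathcal{C}$ and either
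$u$ is bounded or $|Y_{j}|\le R$ for some constant $R$ and all $j$;
\item[(b)] in $\Lp$, if $p\in[1,\infty)$ and $u\in\Lp$.
\end{itemize}
\end{lem}

\begin{proof}
In case (a), let $\norm{\cdot}=\norm{\cdot}_{\BK}$ and $p=1$. In case (b), let
$\norm{\cdot}=\norm{\cdot}_{\Lp}$. Put $D_{j}(x)=u(x-Y_{j})-u(x-Y)$. Since
translation is continuous (Lemma~\ref{lem:translation}), $\norm{D_{j}}$ is a
random variable and tends to $0$. It is also bounded by a constant. In (b),
the constant is $2\norm{u}$. In (a), it is $2\sup|u|$, the supremum being over
$\R^{n}$ if $u$ is bounded, and over the compact set
$\{x-y:x\in\K,\ |y|\le R\}$ otherwise.

In Jensen's inequality $|\E D_{j}(x)|^{p}\le\E|D_{j}(x)|^{p}$, take the
supremum over $x\in\K$ in (a), and the integral over $x\in\R^{n}$ in (b). This
gives
\[
\norm{\E D_{j}}^{p}\le\E\norm{D_{j}}^{p},
\]
and the right-hand side tends to $0$ by bounded convergence.
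\end{proof}

\section{Proof of main result}\label{sec:proof}

Zero weights are allowed, so the classes $\M_{m}^{g}$ increase with $m$, and
the distance from $f$ to $\M_{m}^{g}$ decreases to the distance from $f$ to
$\M^{g}$. We must show that the latter is zero.

Let $X$ and $Z$ be random vectors with PDFs $f$ and $g$, respectively. Choose
random vectors $X_{j}\to X$ such that $|X_{j}|\le|X|$ and each $X_{j}$ takes
finitely many values. (For instance, round the coordinates of $X$ toward zero
to multiples of $1/j$ if $|X|\le j$, and set $X_{j}=0$ otherwise.) The proof
consists of the chain
\begin{equation}\label{eq:chain}
\E g_{k}(\cdot-X_{j})
\ \xrightarrow[j\to\infty]{}\
\E g_{k}(\cdot-X)
\ =\
\E f(\cdot-Z/k)
\ \xrightarrow[k\to\infty]{}\ f,
\end{equation}
where $k\in\N$. Its first term is the finite sum
$\sum_{\mu}\Pr(X_{j}=\mu)\,g_{k}(\cdot-\mu)$, which belongs to $\M^{g}$. The
equality is the substitution $y=x-z/k$:
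\[
\int k^{n}g\bigl(k(x-y)\bigr)f(y)\dd y=\int f(x-z/k)\,g(z)\dd z.
\]
The two limits are Lemma~\ref{lem:main}, first with $u=g_{k}$ and
$X_{j}\to X$, and then with $u=f$ and $Z/k\to0$. Taking $k$ large and then $j$
large, we obtain mixtures arbitrarily close to $f$. It remains to check the
hypotheses of the lemma.

\subsection{Proof of Theorem \ref{thm:main} (a)}

We may assume that $f$ has compact support. Indeed, let
$w_{r}(x)=\max\{0,1-|x|/r\}$. As $r\to\infty$, we have $w_{r}\to1$ uniformly
on $\K$, and $\int w_{r}f\dd x\to1$ by monotone convergence. Since $f$ is
bounded on $\K$, the continuous, compactly supported PDFs
$w_{r}f/\int w_{r}f\dd x$ tend to $f$ uniformly on $\K$, and it is enough to
approximate each of them.

Now $|X_{j}|\le|X|\le R$ for a constant $R$, so Lemma~\ref{lem:main}(a) gives
the first limit in \eqref{eq:chain}. Also $f$ is bounded, so it gives the
second. \qed

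\subsection{Proof of Theorem \ref{thm:main} (b)}

Both $g_{k}$ and $f$ lie in $\Lp$, so Lemma~\ref{lem:main}(b) gives both
limits in \eqref{eq:chain}. \qed

\appendix
\section{Technical results}\label{sec:tech}

Besides Jensen's inequality, Tonelli's theorem and the basic convergence
theorems, we used only the following standard fact. Its proof is included for
completeness.

\begin{lem}[Continuity of translation]\label{lem:translation}
Let $y_{j}\to y$ in $\R^{n}$. Then $u(\cdot-y_{j})\to u(\cdot-y)$ uniformly on
each compact set $\K$ if $u\in\mathcal{C}$, and in $\Lp$ if $u\in\Lp$ and
$p\in[1,\infty)$.
\end{lem}

\begin{proof}
The points $x-y_{j}$ and $x-y$, for $x\in\K$, lie in one compact set, on which
any $u\in\mathcal{C}$ is uniformly continuous. This proves the first claim.
The second follows from it when $u$ is continuous with compact support, since
the translates in question then vanish outside one compact set. Such functions
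are dense in $\Lp$ and translations preserve the $\Lp$ norm, so the claim
extends to every $u\in\Lp$.
\end{proof}

\subsection*{Sources for results}

The $\Lp$ part of Lemma~\ref{lem:translation}, with this proof, is Proposition
8.5 of \citet{Folland1999}. The density of compactly supported continuous
functions in $\Lp$, for $1\le p<\infty$, is Proposition 7.9 of the same book.

\end{document}
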